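# SMALL BANDWIDTH ASYMPTOTICS FOR AVERAGED QUANTILE REGRESSION SLOPES: WHEN THE BAHADUR REMAINDER IS THE LEADING TERM

Claude

*Autonomous unpublished manuscript*

We study the estimator of the weighted average quantile derivative that averages leave-one-out local polynomial quantile regression slopes. We assume smooth distributions, a smooth weight supported where the density of the $d$ covariates is positive, and a bandwidth with $n^{c}\le nh^d\le n^{1-c}$ for some $c>0$. The centered estimator is asymptotically normal throughout this range. Its variance is the usual efficient variance plus an explicit term generated by the Bahadur remainder. That term is negligible if and only if $nh^{d+4}\to\infty$. When $nh^{d+4}\to0$, it dominates, has order $n^{-3/2}h^{-2-d/2}$, and makes the estimates at distinct quantile levels asymptotically independent. For fits of degree at least two, the Poisson bootstrap inflates it by a factor between $3/\sqrt2$ and $2\sqrt2$. Random half-samples with bandwidth $2^{1/(d+4)}h$ reproduce it correctly. For nonconstant polynomial kernels, we also expand the bias to all orders and obtain confidence intervals with correct asymptotic coverage uniformly over the bandwidth range.

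## 1. INTRODUCTION

Let $Q(\tau|x)$ be the $\tau$th conditional quantile of $Y$ given $d$ continuous covariates $X$, and let $\partial$ denote differentiation in the first covariate. For a known function $W$, the *weighted average quantile derivative* (AQD) is

$$\beta(\tau)\equiv\mathbb E[W(X)\,\partial Q(\tau|X)].\tag{1}$$

Its limit theory is due to Chaudhuri, Doksum, and Samarov (1997), Belloni et al. (2019), and Lee (2022). These papers linearize the first-step estimator and restrict the tuning parameters until the Bahadur remainder is negligible. The resulting variance does not depend on the bandwidth, so the theory cannot say at what point undersmoothing invalidates inference.

For means, this question has a well-known answer. Cattaneo, Crump, and Jansson (2014b) show that the estimator of Powell, Stock, and Stoker (1989) contains a quadratic term with variance of order $n^{-2}h^{-d-2}$. It matters unless $nh^{d+2}\to\infty$, and accounting for it gives inference that is robust to the bandwidth. Lee (2022, Section 6 and footnote 10) leaves such a theory for the AQD to future work, observing that a quantile first step complicates the quadratic expansion.

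We develop the theory for the average of local polynomial quantile regression slopes, the estimator introduced by Chaudhuri et al. (1997). The term that takes over is larger than the quadratic one. It is the average of the nonsmooth remainders of Bahadur (1966) and Kiefer (1967). Throughout, the distributions are smooth, $W$ is smooth and supported where the density of $X$ is positive, and $n^{c_0}\le nh^d\le n^{1-c_0}$ for an arbitrarily small $c_0>0$.

There are three main results. The first is a central limit theorem for the centered estimator over this whole range. For fits of degree at least two, the variance is asymptotic to

$$\frac{\Sigma(\tau,\tau)}{n}+\frac{\Delta_\tau}{n\sqrt{nh^{d+4}}},\tag{2}$$

where $\Sigma$ is the usual covariance function and $\Delta_\tau>0$ is explicit. Local linear fits have a modified second term with the same threshold. The new component is asymptotically independent across quantile levels. One consequence is that the uncorrected average of local linear slopes is not $\sqrt n$-consistent for any bandwidth in the range, even when $d=1$, unless its leading smoothing bias vanishes.

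The second result locates where the bootstrap fails. For fits of degree at least two, the Poisson bootstrap multiplies the second term in (2) by a constant in $[3/\sqrt2,2\sqrt2]$. With a nonconstant polynomial kernel and two conditions that control the bias, it is consistent if and only if $nh^{d+4}\to\infty$.

The third result is inference that is valid on both sides of the threshold. For nonconstant polynomial kernels, the mean of the estimator is, up to a negligible error, a smooth function of $h$ and $1/\{(n-1)h^d\}$. A generalized jackknife of high enough order therefore makes the bias $o(n^{-1/2})$. Random half-samples then give confidence intervals whose coverage converges to the nominal level uniformly over the bandwidth range. No density is estimated.

We now relate these results to earlier work. Small bandwidth theory for smooth kernel first steps is developed by Cattaneo et al. (2013, 2014a, 2014b), Cattaneo and Jansson (2018), and Cattaneo et al. (2024). We take from this literature the generalized jackknife and the idea of correcting a variance by rescaling the bandwidth. For a single fit, the limit law of the Bahadur remainder is due to Kiefer (1967) for sample quantiles; see Knight (2002) for regression quantiles. Volgushev, Chao, and Cheng (2019) and Galvao, Gu, and Volgushev (2020) exploit the fact that averaging reduces such remainders, under conditions that make them negligible. We know of no earlier limit theorem for a two-step estimator in which their average is the leading term.

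Our bias calculation starts from the exact density of Koenker and Bassett (1978), as do De Angelis, Hall, and Young (1993) and Portnoy (2012). Related moment expansions and bias corrections appear in Mammen, Van Keilegom, and Yu (2019) and Franguridi, Gafarov, and Wüthrich (2020), and for panels in Chiang and Wu (2026) and Arellano, Higgins, and Weidner (2026). Half-sampling goes back to McCarthy (1969), and Lam (2022) uses Student critical values with a fixed number of resamples.

Section 2 discusses applications, and Section 3 defines the estimators. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2. APPLICATIONS

In nonseparable models with exogenous covariates, and under regularity conditions, $\partial Q(\tau|x)$ is a weighted average of structural marginal effects at the conditional quantile (Hoderlein and Mammen, 2007; Sasaki, 2015). In single-index models, the AQDs for the different covariates are proportional to the index coefficients (Chaudhuri et al., 1997). In both uses the first step is undersmoothed to control bias, which moves the bandwidth toward the threshold in (2).

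Comparisons across levels are especially exposed. In a location model $\beta(\tau)$ is constant, so $\beta(\tau)-\beta(\tilde\tau)$ is used to test for heterogeneous effects. The conventional variance of this contrast vanishes as $\tilde\tau\to\tau$, but the new component does not. By Theorem 1, if $nh^{d+4}\to0$, a two-sided test based on the conventional variance rejects a true null with probability tending to one.

## 3. ESTIMATION

The observations $(X_i,Y_i)$, $i\le n$, are independent and identically distributed. Let $r(u)\in\mathbb R^q$ list the monomials in $u\in\mathbb R^d$ of degree at most $p$, where $p\ge1$. The unit vectors $\iota_0$ and $\iota$ select the monomials $1$ and $u_1$. Put $u_{ij}=(X_i-X_j)/h$ and $\rho_\tau(t)=t(\tau-\mathbf 1\{t\le0\})$. Define

$$\hat\theta_j\in\arg\min_\theta\sum_{i\ne j}K(u_{ij})\rho_\tau\big(Y_i-r(u_{ij})'\theta\big),\qquad \hat\beta(\tau;h)=\frac1{nh}\sum_{j=1}^nW(X_j)\,\mathrm{cl}(\iota'\hat\theta_j).\tag{3}$$

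We take the minimizer of least norm. The clipping $\mathrm{cl}(t)=\max\{-1,\min\{t,1\}\}$ ensures that moments exist. It is inactive with probability tending to one.

For a finite set $\mathcal L\subset(0,\infty)$ and constants with $\sum c_\lambda=1$, the generalized jackknife is

$$\tilde\beta(\tau;h)=\sum_{\lambda\in\mathcal L}c_\lambda\hat\beta(\tau;\lambda h).\tag{4}$$

The choice $\mathcal L=\{1\}$ gives $\hat\beta$ itself. We say that (4) has *order $M$* if $\sum c_\lambda\lambda^k=0$ for every nonzero integer $k\in[-dM,M]$. This Vandermonde system is solvable for any $(d+1)M+1$ distinct values of $\lambda$.

Given weights $\xi_i\ge0$ with average $\bar\xi$, define $\hat\beta^\xi$ by inserting $\xi_i$ in the first sum in (3) and $\xi_j$ in the second. The *Poisson bootstrap* estimator is $\hat\beta^*=\hat\beta^\xi/\bar\xi$ with independent Poisson(1) weights. This is the pairs bootstrap with a Poisson resample size, in which each fit omits all copies of its own observation. Ratios with a zero denominator are set to zero.

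A *random split* assigns each observation to one of two groups by a fair coin. Compute (4) in each group with bandwidth $2^{1/(d+4)}h$, and let $D(\tau)$ be half the difference of the two estimates. The factor keeps $nh^{d+4}$ unchanged when $n$ is halved. From $J$ independent splits, put

$$\hat\sigma^2(\tau)=J^{-1}\sum_{j=1}^JD_j(\tau)^2.$$

## 4. ASYMPTOTIC PROPERTIES

Limits are taken as $n\to\infty$ for a fixed distribution. We write $\ell_n=nh^{d+4}$ and $m=(n-1)h^d$.

**Assumption 1.** $W$ is $C^\infty$, is not identically zero, and has compact support in an open set $\mathcal O$. On $\mathcal O$, $X$ has a positive $C^\infty$ density $f$, and $Y$ has a conditional density $f_Y(\cdot|x)$ with distribution function $F_Y(\cdot|x)$. For an open interval $\mathcal T\subset(0,1)$, $Q$ is $C^\infty$ on $\mathcal T\times\mathcal O$ with a positive derivative in $\tau$.

**Assumption 2 (Kernel).** (i) $K$ is bounded, measurable, even, positive on $(-1,1)^d$, and zero elsewhere. (ii) On $(-1,1)^d$, $K$ is a nonconstant polynomial.

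**Assumption 3 (Bandwidth).** $h$ is nonrandom, and $n^{c_0}\le nh^d\le n^{1-c_0}$ for a fixed $c_0>0$.

The uniform kernel satisfies Assumption 2(i). Products of Epanechnikov or biweight kernels also satisfy (ii), which is used only for the bias expansion. No moment of $Y$ is required. All quantile levels below belong to $\mathcal T$.

Put $\kappa_\tau(x)=f_Y(Q(\tau|x)|x)$. The efficient influence function (Lee, 2022, Theorem 5 and Remark 1) is

$$\varphi_\tau=W(X)\partial Q(\tau|X)-\beta(\tau)-\frac{\partial(Wf)(X)}{f(X)\kappa_\tau(X)}\big(\tau-\mathbf 1\{Y\le Q(\tau|X)\}\big),$$

and we let $\Sigma(\tau,\tilde\tau)=\mathbb E\varphi_\tau\varphi_{\tilde\tau}$. The population fit $\theta_{x,h}$ is the zero of

$$\mu(\theta)=\int K(u)r(u)\{F_Y(r(u)'\theta|x+hu)-\tau\}f(x+hu)\,du.$$

The population version of (3) is $\beta_h=h^{-1}\mathbb E[W(X)\iota'\theta_{X,h}]$. It is smooth and even in $h$, and $\beta_h=\beta+O(h^p)$; see the Appendix. Let $B_\tau$ be its coefficient of $h^2$.

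### 4.1. Limit Distribution

Put $K_\lambda(u)=K(u/\lambda)$ and $S_\lambda=\int K_\lambda rr'$. Let $\mathcal U=\{(\lambda,u):\lambda\in\mathcal L,\ u\in[-\lambda,\lambda]^d\}$. For $\omega=(\lambda,u)\in\mathcal U$, define

$$a_\omega=\iota'S_\lambda^{-1}r(u)K_\lambda(u),\qquad z_\omega(y)=r(u)'S_\lambda^{-1}r(y+u)K_\lambda(y+u),$$

$$b_\omega(x)=\frac{\mathbf 1\{p=1\}}2\left\{\frac{\int K_\lambda(v)\,v'\nabla^2Q(\tau|x)v\,dv}{\int K_\lambda}-u'\nabla^2Q(\tau|x)u\right\}.$$

Here $a$ is the equivalent kernel of the slope. The function $z_\omega\in L^2(\mathbb R^d)$ is the equivalent kernel of the fitted value at offset $u$ from the center of a window, and $h^2b_\omega$ is the approximation error of that value.

Let $\nu$ be the signed measure $c_\lambda a_{(\lambda,u)}\,du$ on $\mathcal U$, and let $\mathcal N$ be standard normal. For $\ell>0$ and $\gamma\in[0,1]$, put

$$d_\gamma(\omega,\tilde\omega)=\big(\|z_\omega\|^2+\|z_{\tilde\omega}\|^2-2\gamma\langle z_\omega,z_{\tilde\omega}\rangle\big)^{1/2},$$

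$$\mathcal V_\tau(\ell,\gamma)=-\frac12\int\frac{W^2f}{\kappa_\tau}\iint\mathbb E\left|b_\omega-b_{\tilde\omega}+\sqrt{\frac{\tau(1-\tau)}{\ell f\kappa_\tau^2}}\,d_\gamma(\omega,\tilde\omega)\,\mathcal N\right|\nu(d\omega)\nu(d\tilde\omega)\,dx.\tag{5}$$

Write $\mathcal V_\tau(\ell)=\mathcal V_\tau(\ell,1)$ and

$$\Delta_\tau=-\sqrt{\frac{\tau(1-\tau)}{2\pi}}\int\frac{W^2\sqrt f}{\kappa_\tau^2}\,dx\ \iint\|z_\omega-z_{\tilde\omega}\|\,\nu(d\omega)\nu(d\tilde\omega).$$

**THEOREM 1 (Limit distribution).** *Let Assumptions 1, 2(i), and 3 hold.*

1. *$\mathcal V_\tau$ is continuous and strictly positive, $\sqrt\ell\,\mathcal V_\tau(\ell)$ is bounded, and $\sqrt\ell\,\mathcal V_\tau(\ell)\to\Delta_\tau>0$ as $\ell\to0$. If $p\ge2$, then $\mathcal V_\tau(\ell)=\Delta_\tau/\sqrt\ell$.*
2. *Let $\tilde\beta$ stack the estimators (4) at distinct levels $\tau_1,\dots,\tau_k$, and let*
$$\Omega_n=n^{-1}\big[\Sigma(\tau_i,\tau_j)+\mathbf 1\{i=j\}\mathcal V_{\tau_i}(\ell_n)\big]_{i,j\le k}.$$
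*Then $\Omega_n^{-1}\mathrm{Var}(\tilde\beta)\to I_k$ and $\Omega_n^{-1/2}(\tilde\beta-\mathbb E\tilde\beta)\Rightarrow N(0,I_k)$.*

To see where the new term comes from, consider one observation. It pushes the slopes of the windows on its left and on its right in opposite directions, each with total effect of order $1/(nh)$. These effects cancel to leading order if its residual has the same sign in all those windows. But the fitted values differ across windows by about $m^{-1/2}$. For a fraction $m^{-1/2}$ of the observations, the signs disagree and the cancellation fails. This gives a variance of order $n\cdot m^{-1/2}\cdot(nh)^{-2}$, as in (2).

**COROLLARY 1.** *Let Assumptions 1, 2(i), and 3 hold.*

(i) *$n\mathrm{Var}(\tilde\beta(\tau))\to\Sigma(\tau,\tau)$ if and only if $\ell_n\to\infty$. Also, $\tilde\beta(\tau)-\mathbb E\tilde\beta(\tau)=O_p(n^{-1/2})$ if and only if $\liminf\ell_n>0$.*

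(ii) *If $\ell_n\to\ell\in[0,\infty)$, the process $\sqrt n(1+\ell_n^{-1/2})^{-1/2}\{\tilde\beta(\cdot)-\mathbb E\tilde\beta(\cdot)\}$ has no tight weak limit in the uniform norm on any nondegenerate interval.*

(iii) *If $p=1$ and $B_\tau\ne0$, then $\sqrt n|\hat\beta(\tau)-\beta(\tau)|\to\infty$ in probability.*

For means, Stoker (1991) shows that slope estimators and estimators based on integration by parts are equivalent under conventional bandwidth conditions. The next result separates their quantile versions. Let $\mathsf k$ be a compactly supported $C^1$ density, and put $\hat f_j(x)=m^{-1}\sum_{i\ne j}\mathsf k((x-X_i)/h)$. From the same local fits, form

$$\hat\beta_{\rm ind}=-\frac1n\sum_j\iota_0'\hat\theta_j\,\big(\partial W+W\partial\hat f_j/\hat f_j\big)(X_j).$$

**PROPOSITION 1.** *Let Assumptions 1, 2(i), and 3 hold, and let $nh^{d+2}\ge n^c$ for some $c>0$. Then there are constants $\beta_n$ such that $\hat\beta_{\rm ind}-\beta_n=n^{-1}\sum_i\varphi_{\tau i}+o_p(n^{-1/2})$.*

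For $h=n^{-a}$ with $1/(d+4)<a<1/(d+2)$, this estimator therefore fluctuates at rate $n^{-1/2}$ and the slope average does not. This gives a reason to prefer the integration-by-parts form adopted by Lee (2022).

### 4.2. Bias

**THEOREM 2 (Bias to all orders).** *Let Assumptions 1–3 hold. There are $h_0>0$ and a $C^\infty$ function $\mathcal B$ on $[0,h_0]\times[0,1]$, not depending on $n$, such that $\mathcal B(h,0)=\beta_h$ and, for every $k$,*

$$\mathbb E\hat\beta(\tau;h)=\mathcal B(h,1/m)+O(n^{-k}).$$

*If (4) has order $M\ge d/(2c_0)$, then $\mathbb E\tilde\beta(\tau)-\beta(\tau)=o(n^{-1/2})$.*

**Remark 1.** Bounding the average of the Bahadur remainders by their individual size requires $nh^{3d+4}\to\infty$, as in Chaudhuri et al. (1997). Under Assumptions 1–3, Theorems 1 and 2 give the usual limit for the uncorrected estimator once $nh^{d+4}\to\infty$, $nh^{2d}\to\infty$, and $nh^{2p}\to0$.

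**Remark 2.** Let Assumptions 1–3 hold with $d=p=1$ and $B_\tau\neq0$. The $O(1/m)$ bias is then smaller than the standard deviation. The mean squared error of $\hat\beta$ has exact order $h^4+n^{-1}+n^{-3/2}h^{-5/2}$, so its best root mean squared error has order $n^{-6/13}$.

### 4.3. Bootstrap

Let $\mathbb P^*$ and $\mathbb E^*$ denote probability and expectation given the data.

**THEOREM 3 (Poisson bootstrap).** *Let Assumptions 1, 2(i), and 3 hold, with $p\ge2$ and $\mathcal L=\{1\}$.*

1. *There is a constant $\varrho\in[3/\sqrt2,2\sqrt2]$, depending only on $K$, $p$, and $d$, such that with $\sigma_n^{*2}=n^{-1}\{\Sigma(\tau,\tau)+\varrho\Delta_\tau/\sqrt{\ell_n}\}$,*
$$\sup_t\big|\mathbb P^*(\hat\beta^*-\mathbb E^*\hat\beta^\xi\le t\sigma_n^*)-\mathbb P(\mathcal N\le t)\big|\to_p0.$$
2. *Suppose also that Assumption 2(ii) holds, $nh^{2p}\to0$, and $n^3h^{4d}\to\infty$. Then*
$$\sup_t\big|\mathbb P^*(\hat\beta^*-\hat\beta\le t)-\mathbb P(\hat\beta-\beta\le t)\big|\to_p0$$
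*if and only if $nh^{d+4}\to\infty$.*

**Remark 3.** Part 2 permits a nonnegligible bias of order $1/m$, which the bootstrap reproduces. Cattaneo and Jansson (2018) found this automatic correction for smooth first steps. Here it is of use only when $d\ge5$. For $d\le4$, the condition $nh^{d+4}\to\infty$ already makes that bias negligible.

### 4.4. Bandwidth-Robust Inference

**THEOREM 4 (Random splits).** *Let Assumptions 1, 2(i), and 3 hold, and fix $J\ge1$. Stack the statistics over distinct levels as in Theorem 1.*

1. *The vectors $\Omega_n^{-1/2}(\tilde\beta-\mathbb E\tilde\beta),\Omega_n^{-1/2}D_1,\dots,\Omega_n^{-1/2}D_J$ converge jointly in distribution to independent $N(0,I_k)$ vectors.*
2. *Suppose also that Assumption 2(ii) holds and that (4) has order $M\ge d/(2c_0)$. Let $t_{J,1-\alpha/2}$ be the Student quantile with $J$ degrees of freedom. Then*
$$\sup_{h:\,n^{c_0}\le nh^d\le n^{1-c_0}}\Big|\mathbb P\big(|\tilde\beta(\tau;h)-\beta(\tau)|\le t_{J,1-\alpha/2}\,\hat\sigma(\tau)\big)-(1-\alpha)\Big|\to0.$$

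## 5. CONCLUSION AND OUTLOOK

Under our assumptions, the small bandwidth behavior of averaged quantile regression slopes is governed by the Bahadur remainder, with threshold $nh^{d+4}$. This determines their variance and the range of the Poisson bootstrap, and it leads to intervals that are valid on both sides of the threshold.

The results require an interior weight and infinite differentiability. They do not cover the entire-support estimands or the smoothed first step of Lee (2022). The bootstrap with a fixed resample size, bands over a continuum of levels, and the finite-sample cost of a high-order jackknife remain to be studied.

## APPENDIX

We first give notation and five lemmas. Appendices A and B derive the results of Section 4, and Appendix C proves the lemmas. Assumptions 1, 2(i), and 3 are in force.

**Notation.** Fix finitely many levels, kernels $K_\lambda$, and weight sequences. The weights form i.i.d. vectors independent of the data. Each coordinate takes nonnegative integer values and has mean one and all moments finite; $\xi\equiv1$ is allowed. A *fit* is a choice of one level, one kernel, and one weight sequence.

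Bandwidth $\lambda h$ is the same as bandwidth $h$ with kernel $K_\lambda$ and clipping level $1/\lambda$. The clipping level plays no role below. We therefore write $K,S,a(u),z_u,b_u,\beta_h$ for the objects of the fit under discussion, and suppress $\tau$. Put

$$g=f\kappa,\qquad w(u)=K(u)r(u),\qquad\eta=m^{-1/2}+h^2,\qquad\bar\sigma_n^2=\frac{\eta}{nh^2}\sim\frac{1+\ell_n^{-1/2}}n.$$

The symbol $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$. We write $A\prec a_n$ if $\mathbb P(|A|>n^\varepsilon a_n)=O(n^{-\infty})$ for every $\varepsilon>0$, uniformly in $x\in\operatorname{supp}W$ and in observation indices. If also $\mathbb EA^4\le n^C$ and $a_n\ge n^{-C}$, then $\mathbb EA^2=O(n^\varepsilon a_n^2)$ for every $\varepsilon>0$.

*Population fit.* At $h=0$, $\mu$ vanishes at $Q(x)\iota_0$ with Jacobian $g(x)S$. By the implicit function theorem, $\theta_{x,h}$ and the Jacobian $\Gamma_{x,h}$ of $\mu$ at that point are smooth in $(x,h)$ for small $|h|$. At the vector of Taylor coefficients of $u\mapsto Q(x+hu)$, we have $\mu=O(h^{p+1})$. One Newton step from that vector gives $\iota'\theta_{x,h}=h\partial Q(x)+O(h^{p+1})$ and

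$$r(u)'\theta_{x,h}-Q(x+hu)=h^2b_u(x)+O(h^3),\qquad\Gamma_{x,h}=\int Krr'g(x+hv)\,dv+O(h^2).\tag{6}$$

Let $\Pi$ be the diagonal sign matrix with $r(-u)=\Pi r(u)$. Since $K$ is even, $\Pi S\Pi=S$ and $\theta_{x,-h}=\Pi\theta_{x,h}$. Hence $\beta_h$ is even in $h$, $a(u)$ is odd, and $\|z_u\|$ and $b_u$ are even in $u$. Also $\int a\,r'=\iota'$, so $\int a=0$ and $\int a(u)u'\nabla\phi(x)\,du=\partial\phi(x)$ for smooth $\phi$.

*Conditioning on signs.* Write $Y_i=Q(U_i|X_i)$, with $U_i$ uniform and independent of $X_i$, and put $\psi_i=\tau-\mathbf 1\{U_i\le\tau\}$. The chosen levels cut $(0,1)$ into cells. Let $\mathcal F$ be generated by the covariates, the weights, and the cells containing the $U_i$. Define

$$I_i(t)=\mathbf 1\{Y_i\le Q(X_i)+t\}-\mathbf 1\{Y_i\le Q(X_i)\},\qquad C_i(t)=\mathbb E[I_i(t)|\mathcal F],\qquad M_i=I_i-C_i.$$

Given $\mathcal F$, the processes $M_i$ are independent across $i$ and centered.

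Let $\chi_i^+$ be the indicator that $U_i$ lies in the cell just above $\tau$, divided by the length of that cell. Define $\chi_i^-$ from the cell just below. For $X_i$ near $\operatorname{supp}W$ and small $|t|$,

$$C_i(t)=\{F_Y(Q(X_i)+t|X_i)-\tau\}\chi_i^\pm,$$

where the sign is that of $t$. It follows, for all $t$ and $\tilde t$, that $|C_i(t)|\le C|t|$ and

$$\mathbb E[M_i(t)M_i(\tilde t)|\mathcal F]=\kappa(X_i)\{\chi_i^+(t_+\wedge\tilde t_+)+\chi_i^-(t_-\wedge\tilde t_-)\}+O(t^2+\tilde t^2).\tag{7}$$

For two different levels only the last term is present, because the product of the two $I_i$ is zero for small arguments.

**LEMMA 1 (Second-order representation).** *Let $\hat\theta$ be the weighted fit at $x$ from $n-1$ observations. Put $u_i=(X_i-x)/h$, $T_i(\theta)=r(u_i)'\theta-Q(X_i)$, and*

$$\bar\theta=\theta_{x,h}+\Gamma_{x,h}^{-1}m^{-1}\sum_i\xi_iw(u_i)\psi_i.$$

*Uniformly over all minimizers, $\hat\theta-\theta_{x,h}\prec m^{-1/2}$ and $\hat\theta-\bar\theta\prec\sqrt{\eta/m}$. Moreover, for some $c>0$,*

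$$\hat\theta-\bar\theta+\Gamma_{x,h}^{-1}m^{-1}\sum_i\xi_iw(u_i)M_i(T_i(\bar\theta))\prec n^{-c}\sqrt{\eta/m}.$$

**LEMMA 2 (Local averages).** *Let $R_j$ vanish unless $X_j$ lies in a fixed compact subset of $\mathcal O$. Let it be determined by the observations, with their weights, whose covariates lie within $Ch$ of $X_j$. If $R_j\prec a_n$, $a_n\ge n^{-C}$, and $\mathbb ER_j^4\le n^C$, then $\mathrm{Var}(n^{-1}\sum_jR_j)=O(n^\varepsilon h^da_n^2)$ for every $\varepsilon>0$.*

**LEMMA 3.** *Part 1 of Theorem 1 holds, and $0\le\mathcal V_\tau(\ell,\gamma)\le\gamma\mathcal V_\tau(\ell)$.*

**LEMMA 4 (Joint expansion).** *For each fit there is a variable $\mathcal K^\xi$ with $\mathbb E[\mathcal K^\xi|\mathcal F]=0$ such that $H^\xi=n^{-1}\sum_i\xi_i\varphi_i+\mathcal K^\xi$ has the following properties.*

(a) *We have*
$$\hat\beta^\xi-\mathbb E\hat\beta^\xi-(\bar\xi-1)\beta=H^\xi+o_{L^2}(\bar\sigma_n),\qquad\mathbb E\hat\beta^\xi=\beta_h+o\big(h^{-1}\sqrt{\eta/m}\big),$$
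*and $\hat\beta^\xi/\bar\xi=\mathbb E\hat\beta^\xi+H^\xi+o_p(\bar\sigma_n)$.*

(b) *Every subsequence has a further subsequence along which the variables $H^\xi/\bar\sigma_n$, over all fits, converge jointly to a centered Gaussian vector, with convergence of covariances.*

(c) *Combine these variables over $\lambda$ as in (4). If $\mathbb E\xi^2=\mathbb E\tilde\xi^2=\alpha$ and $\mathbb E\xi\tilde\xi=\alpha\gamma$, then*
$$n\,\mathrm{Cov}\big(H^\xi(\tau),H^{\tilde\xi}(\tilde\tau)\big)=\alpha\gamma\big\{\Sigma(\tau,\tilde\tau)+\mathbf 1\{\tau=\tilde\tau\}\mathcal V_\tau(\ell_n/\alpha,\gamma)\big\}+o(n\bar\sigma_n^2).$$
*The term in $\mathcal V_\tau$ is the contribution of $\mathcal K$.*

**LEMMA 5 (Mean).** *Let Assumption 2(ii) also hold. There is a $C^\infty$ function $\mathcal B^\xi(h,\delta,\epsilon)$, defined for small $h,\delta\ge0$ and $\epsilon\in[0,1]$, such that*

$$\mathbb E\hat\beta^\xi=\mathcal B^\xi(h,h^d,1/m)+O(n^{-\infty}).$$

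*It satisfies $\mathcal B^\xi(h,\delta,0)=\beta_h$ and $\partial_\epsilon\mathcal B^\xi(h,0,0)=\mathbb E[\xi^2]B_1(h)$, where $B_1$ does not depend on the law of $\xi$.*

### A. Proofs for Section 4.1

**Proof of Theorem 1.** Part 1 is in Lemma 3. The matrix $[\Sigma(\tau_i,\tau_j)]$ is positive definite. Indeed, it dominates the expected conditional covariance of the $\varphi_{\tau_i}$ given $X$, the Brownian bridge covariance is positive definite, and $\partial(Wf)$ is not identically zero. By part 1, the eigenvalues of $\Omega_n/\bar\sigma_n^2$ are therefore bounded away from zero and infinity. Part 2 now follows from Lemma 4 with $\xi\equiv1$. ∎

**Proof of Corollary 1.** Part (i) is immediate from Theorem 1.

In (ii), the finite-dimensional limits are Gaussian. The limit at each $\tau$ contains an independent component of positive variance. Infinitely many levels are thus separated by a fixed positive distance in the standard deviation semimetric. A tight Gaussian limit would make the interval totally bounded in that semimetric (van der Vaart and Wellner, 1996, Example 1.5.10).

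For (iii), pass to a subsequence on which $\ell_n\to0$ or $\ell_n\ge c>0$. In the first case, the estimator is asymptotically normal with a standard deviation of larger order than $n^{-1/2}$. Every interval of length $O(n^{-1/2})$ then has vanishing probability. In the second case, $\eta=O(h^2)$ and $m^{-1/2}=O(h^2)$, so Lemma 4(a) gives $\mathbb E\hat\beta-\beta=B_\tau h^2+o(h^2)$. The standard deviation is $O(n^{-1/2})$, while $nh^4=\ell_nh^{-d}\to\infty$. ∎

**Proof of Proposition 1.** Put $f_h(x)=\mathbb E\hat f_j(x)$, $Q_h(x)=\iota_0'\theta_{x,h}$, and $\phi_h=-\partial W-W\partial f_h/f_h$. Near $\operatorname{supp}W$, the functions $f_h$ and $Q_h$ converge uniformly, with their derivatives, to $f$ and $Q$. Rosenthal's inequality gives $\hat f_j-f_h\prec m^{-1/2}$ and $\partial\hat f_j-\partial f_h\prec h^{-1}m^{-1/2}$ at each $x$. By Lemma 1, $\hat\beta_{\rm ind}$ is the average over $x=X_j$ of

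$$Q_h\phi_h+\phi_h\,\iota_0'(\bar\theta_j-\theta_{x,h})-Q_hW\,\partial\{(\hat f_j-f_h)/f_h\}+R_j,$$

where $R_j\prec(mh)^{-1}+\sqrt{\eta/m}\le n^{-c'}m^{-1/2}$ for some $c'>0$. Replace $R_j$ by $\mathrm{cl}(R_j)$, which changes nothing with probability tending to one. By Lemma 2, its average has variance $o(1/n)$.

The second and third terms form a U-statistic. Its kernel has mean zero given observation $j$ and second moment $O(h^{-d-2})$, so its degenerate part has variance $O(n^{-2}h^{-d-2})=o(1/n)$. Integrating the third term by parts, its projection on observation $i$ converges in $L^2$ to

$$-\psi_i\frac{\partial(Wf)}{g}(X_i)+\frac{\partial(QWf)}{f}(X_i).$$

The first term converges uniformly to $-Q\,\partial(Wf)/f$. These limits sum to $\varphi_i+\beta$. ∎

### B. Proofs of Theorems 2–4

**Proof of Theorem 2.** Take $\mathcal B(h,\epsilon)=\mathcal B^1(h,h^d,\epsilon)$ from Lemma 5. Its Taylor expansion at $(0,0)$ to total degree $M$ has remainder $O(h^{M+1}+m^{-M-1})$, which is $o(n^{-1/2})$ by Assumption 3. Replacing $h$ by $\lambda h$ multiplies the monomial $h^jm^{-k}$ by $\lambda^{j-dk}$. The jackknife removes it unless $j=dk$. What remains is $\beta$ and multiples of $(n-1)^{-k}$ with $k\ge1$. ∎

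**Proof of Theorem 3.** *Part 1.* Let $Z_1,Z_2,\dots$ be copies of $\hat\beta^\xi-(\bar\xi-1)\beta$ computed with independent Poisson weights. Given the data, they are i.i.d. with mean $Z_0=\mathbb E^*\hat\beta^\xi$. Apply Lemma 4(c) with $\alpha=2$, first for $\gamma=1$ and then for $\gamma=1/2$:

$$n\{\mathrm{Var}Z_1-\mathrm{Cov}(Z_1,Z_2)\}=\Sigma(\tau,\tau)+2\mathcal V_\tau(\ell_n/2,1)-\mathcal V_\tau(\ell_n/2,1/2)+o(n\bar\sigma_n^2).$$

Since $p\ge2$, (5) is $\ell^{-1/2}$ times a product of an integral over $x$ and an integral over $\mathcal U^2$. The leading part of the display is therefore $n\sigma_n^{*2}$ with

$$\varrho=2\sqrt2-\sqrt2\,\mathcal V_\tau(1,1/2)/\mathcal V_\tau(1,1).$$

This depends only on $K$, $p$, and $d$, and it lies in $[3/\sqrt2,2\sqrt2]$ by Lemma 3.

Let $\bar Z$ average $Z_3,\dots,Z_{k+2}$. By Lemma 4 and exchangeability, $(Z_1-\bar Z,Z_2-\bar Z)/\sigma_n^*$ is asymptotically centered normal with variances $1+1/k$ and covariance $1/k$. Also $\mathbb E(\bar Z-Z_0)^2\le C\sigma_n^{*2}/k$. Letting $k\to\infty$ shows that $(Z_1-Z_0,Z_2-Z_0)/\sigma_n^*\Rightarrow N(0,I_2)$.

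As in Hoeffding (1952), $\mathbb P^*(Z_1-Z_0\le t\sigma_n^*)$ then has mean tending to $\mathbb P(\mathcal N\le t)$ and variance tending to zero. Monotonicity gives uniformity in $t$. By Lemma 4(a), we may replace $Z_1$ by $\hat\beta^*$.

*Part 2.* Let $\sigma_n^2$ denote (2). The two laws are uniformly approximated by $N(Z_0-\hat\beta,\sigma_n^{*2})$ and $N(\mathbb E\hat\beta-\beta,\sigma_n^2)$.

If $\ell_n\not\to\infty$, then $\sigma_n^*/\sigma_n\ge1+c$ along a subsequence. The interval of length $2\sigma_n$ centered at $\mathbb E\hat\beta-\beta$ then receives probabilities that differ by a fixed amount, whatever the value of $Z_0-\hat\beta$. So the bootstrap is inconsistent.

If $\ell_n\to\infty$, then $\sigma_n^*/\sigma_n\to1$ and the variables $\mathcal K$ are $o_{L^2}(n^{-1/2})$. Taking conditional expectations in Lemma 4(a) gives

$$Z_0-\hat\beta=\mathbb E\hat\beta^\xi-\mathbb E\hat\beta+o_p(n^{-1/2}).$$

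By Lemma 5,

$$\mathbb E\hat\beta^\xi=\beta+\mathbb E[\xi^2]B_1(h)/m+O(h^p+m^{-2}+n^{-1}),$$

and the error is $o(n^{-1/2})$. Use this with $\mathbb E\xi^2=2$ and with $\xi\equiv1$. Both normal means equal $B_1(h)/m+o_p(n^{-1/2})$, which proves consistency. ∎

**Proof of Theorem 4.** A split corresponds to weights $\xi\in\{0,2\}$ and $2-\xi$, and the group estimators are the normalized weighted estimators. The two weight sequences have the same law, so the means in Lemma 4(a) cancel:

$$D=\tfrac12(H^\xi-H^{2-\xi})+o_p(\bar\sigma_n).$$

At bandwidth $2^{1/(d+4)}h$, the parameter $\ell_n$ becomes $2\ell_n$. Apply Lemma 4(c) with $\alpha=2$. Up to $o(\bar\sigma_n^2)$, each of $H^\xi$ and $H^{2-\xi}$ has covariance matrix $2\Omega_n$, and their cross-covariance is zero because $\gamma=0$. The leading term of $D$ thus has covariance matrix $\Omega_n+o(\bar\sigma_n^2)$.

Exchanging the two groups of one split reverses the sign of its leading term and preserves the joint law. That term is therefore uncorrelated with those of the other splits and with $H^1$. Lemma 4(b) gives part 1.

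By Theorem 2, $(\tilde\beta(\tau)-\beta(\tau))/\hat\sigma(\tau)$ then converges to Student's law with $J$ degrees of freedom. This holds along every bandwidth sequence in Assumption 3, which gives the uniformity in part 2. ∎

### C. Proofs of Lemmas

**Proof of Lemma 1.** Write $w_i=w(u_i)$ and $\Gamma=\Gamma_{x,h}$. Define the centered process

$$\mathbb I(\theta)=m^{-1}\sum_i\xi_iw_iI_i(T_i(\theta))-\mu(\theta),$$

and define $\mathbb C$ in the same way from $C_i$. The score is

$$\mathbb S(\theta)=m^{-1}\sum_i\xi_iw_i\big(\tau-\mathbf 1\{Y_i\le r(u_i)'\theta\}\big)=\Gamma(\bar\theta-\theta_{x,h})-\mu(\theta)-\mathbb I(\theta),\tag{8}$$

and $-m\mathbb S$ is a subgradient of the objective.

Let $t_1,t_2\in[1/m,c]$ be nonrandom. Uniformly over $\theta,\tilde\theta$ within $t_1$ of $\theta_{x,h}$ and within $t_2$ of each other,

$$\mathbb I(\theta)\prec\sqrt{\frac{t_1+\eta}m},\qquad\mathbb C(\theta)\prec\frac{t_1+\eta}{\sqrt m},\qquad\mathbb I(\theta)-\mathbb I(\tilde\theta)\prec\sqrt{\frac{t_2}m}.\tag{9}$$

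At fixed arguments, Rosenthal's inequality gives these bounds in every $L^k$, by (6) and $|C_i(t)|\le C|t|$. A union bound extends them to a grid of mesh $1/n$. The functions $I_i$ and $C_i$ are monotone. Within a grid cell, the uncentered sum in $m\mathbb I$ therefore changes by at most

$$\sum_i\xi_i|w_i|\{I_i(T_i+C/n)-I_i(T_i-C/n)\},$$

with $T_i$ evaluated at the grid point. This has bounded moments of all orders. The same holds for $C_i$, and $m\mu$ changes by $O(1)$. This proves (9). Rosenthal's inequality also gives $\bar\theta-\theta_{x,h}\prec m^{-1/2}$.

Near $\theta_{x,h}$ we have $(\theta-\theta_{x,h})'\mu(\theta)\ge c|\theta-\theta_{x,h}|^2$. Fix a small $\varepsilon>0$. By (8) and (9), with probability $1-O(n^{-\infty})$, the subgradient points strictly outward on the sphere of radius $n^\varepsilon m^{-1/2}$ around $\theta_{x,h}$. By convexity all minimizers lie in the corresponding ball.

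Almost surely, no polynomial of degree $p$ interpolates more than $q$ observations in the window. The subgradient condition thus gives $|\mathbb S(\hat\theta)|\le Cm^{-1}\max_i\xi_i\prec1/m$. Expanding $\mu$ in (8),

$$\Gamma(\hat\theta-\bar\theta)+\mathbb I(\hat\theta)\prec1/m.$$

The first bound in (9) now gives $\hat\theta-\bar\theta\prec\sqrt{\eta/m}$. The other two give

$$\mathbb I(\hat\theta)-\{\mathbb I(\bar\theta)-\mathbb C(\bar\theta)\}\prec\sqrt{\eta/m}\,\{(m\eta)^{-1/4}+\eta^{1/2}\}.$$

The right side exceeds $1/m$, and its last factor is $O(n^{-c})$ by Assumption 3. Since $M_i=I_i-C_i$, the result follows. ∎

**Proof of Lemma 2.** Take disjoint sets of covariate values with probabilities $\pi,\tilde\pi\le1/2$. Let $\phi$ and $\tilde\phi$ be centered functions of one observation that equal constants $c$ and $\tilde c$ outside the respective sets. Since $(\phi-c)(\tilde\phi-\tilde c)=0$, we have $\mathbb E\phi\tilde\phi=-c\tilde c$. The Cauchy–Schwarz inequality gives

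$$c^2=\{\mathbb E(\phi-c)\}^2\le\pi(\mathbb E\phi^2+c^2).$$

So the absolute correlation of $\phi$ and $\tilde\phi$ is at most $2\sqrt{\pi\tilde\pi}$.

For independent pairs $(A_i,\tilde A_i)$, the maximal correlation between the vectors $(A_i)$ and $(\tilde A_i)$ is the largest of the individual maximal correlations (Witsenhausen, 1975). The same bound therefore holds for any two statistics determined by the observations falling in the respective sets.

Partition the covariate space into cubes $B$ of side $h$, and put $T_B=n^{-1}\sum_{X_j\in B}R_j$. Only $O(h^{-d})$ cubes contribute. The number of observations in each is $\prec m$, so $\mathbb ET_B^2=O(n^\varepsilon h^{2d}a_n^2)$. Each $T_B$ depends on a neighborhood of probability $O(h^d)$ that meets $O(1)$ others. Its correlation with every remaining $T_{\tilde B}$ is $O(h^d)$. Summing the covariances gives the result. ∎

**Proof of Lemma 3.** Fix $x$, and let $c=\{\tau(1-\tau)/(\ell f\kappa^2)\}^{1/2}$. Use $|t|=\pi^{-1}\int(1-\cos st)s^{-2}ds$ and $\nu(\mathcal U)=0$, and expand $\exp(\gamma s^2c^2\langle z_\omega,z_{\tilde\omega}\rangle)$. The negative of the double integral in (5) becomes

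$$\frac1\pi\int_{\mathbb R}\sum_{k\ge0}\frac{(\gamma s^2c^2)^k}{k!}\left\|\int e^{\mathrm isb_\omega-s^2c^2\|z_\omega\|^2/2}\,z_\omega^{\otimes k}\,\nu(d\omega)\right\|^2\frac{ds}{s^2}.\tag{10}$$

The term $k=0$ vanishes because $a$ is odd while $b_u$ and $\|z_u\|$ are even. All terms are nonnegative, so $0\le\mathcal V_\tau(\ell,\gamma)\le\gamma\mathcal V_\tau(\ell)$.

The map $\omega\mapsto z_\omega$ is continuous into $L^2$. It is also injective: $z_\omega$ is a nonzero polynomial times $K_\lambda(\cdot+u)$, so its support is $[-\lambda,\lambda]^d-u$. By the Stone–Weierstrass theorem, polynomials in the functions $\omega\mapsto\langle z_\omega,\phi\rangle$, $\phi\in L^2$, are dense in $C(\mathcal U)$. If all the norms in (10) vanished for some $s\ne0$, we would have $\nu=0$, contradicting $\int a(u)u_1\,du=1$. Thus $\mathcal V_\tau(\ell)>0$.

With $b$ replaced by zero, (5) at $\gamma=1$ equals $\Delta_\tau/\sqrt\ell$. The same argument shows $\Delta_\tau>0$, and this settles the case $p\ge2$. In general, dropping $b$ changes (5) by $O(1)$. Dropping the normal term instead changes it by $O(\ell^{-1/2})$ and leaves zero, by parity. These two bounds give the limit at zero and the boundedness of $\sqrt\ell\,\mathcal V_\tau(\ell)$. Continuity follows from dominated convergence. ∎

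**Proof of Lemma 4.**

*Step 1 [Decomposition].* Put $A(x,u)=W(x)\iota'\Gamma_{x,h}^{-1}w(u)$ and $A_{ji}=A(X_j,u_{ij})$. Let $T_{ji}=r(u_{ij})'\bar\theta_j-Q(X_i)$, which is $\mathcal F$-measurable. Apply Lemma 1 at $x=X_j$:

$$\hat\beta^\xi=\frac1{nh}\sum_j\xi_jW(X_j)\iota'\theta_{X_j,h}+\frac1n\sum_i\xi_i\psi_i\bar A_i+\mathcal K^\xi+\frac1{nh}\sum_jR_j,\tag{11}$$

where

$$\bar A_i=\frac1{mh}\sum_{j\ne i}\xi_jA_{ji},\qquad\mathcal K^\xi=-\frac1{nh}\sum_i\zeta_i,\qquad\zeta_i=\frac{\xi_i}m\sum_{j\ne i}\xi_jA_{ji}M_i(T_{ji}).$$

Because $\iota'\theta_{x,h}=O(h)$, the clipping is active with probability $O(n^{-\infty})$. Hence $R_j\prec n^{-c}\sqrt{\eta/m}$, and the clipping ensures $\mathbb ER_j^4\le n^C$.

By Lemma 2, the last term of (11) has variance $o(\bar\sigma_n^2)$. Its mean is $o(h^{-1}\sqrt{\eta/m})$. The two middle terms are centered. The first has mean $\beta_h$, and after centering it equals $n^{-1}\sum_j\{\xi_j(W\partial Q)(X_j)-\beta\}+o_{L^2}(n^{-1/2})$.

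*Step 2 [Projection].* By (6),

$$\Gamma_{x-hu,h}=g(x)S+h\{S_*-(u'\nabla g(x))S\}+O(h^2),\qquad S_*=\int Krr'\,v'\nabla g(x)\,dv.$$

Now $S^{-1}\int w=\iota_0$ and $\iota'S^{-1}S_*\iota_0=\partial g=\int a(u)u'\nabla g\,du$. The terms of order $h$ therefore cancel, and $\int\iota'\Gamma_{x-hu,h}^{-1}w(u)\,du=O(h^2)$. Expanding $(Wf)(x-hu)$,

$$\mathbb E[\bar A_i|X_i=x]=\frac1h\int A(x-hu,u)f(x-hu)\,du=-\frac{\partial(Wf)(x)}{g(x)}+O(h).$$

Also $\mathrm{Var}(\bar A_i|X_i)=O(1/(mh^2))$. The $\psi_i$ are i.i.d., centered, and independent of the covariates and weights. Replacing $\bar A_i$ by $-\partial(Wf)(X_i)/g(X_i)$ in (11) thus has mean squared error $O(n^{-1}\{h^2+1/(mh^2)\})=o(\bar\sigma_n^2)$. This proves the first two claims in (a).

*Step 3 [Covariance].* Pass to a subsequence on which $m^{-1/2}/\eta\to\vartheta\in[0,1]$. Consider two fits, the second marked by tildes.

Expand $\mathbb E\zeta_1\tilde\zeta_1$ as a double sum over window centers and apply (7). Condition on observation 1 and on the centers, including their weights. The conditional second moments of the relevant $T_{j1}$ are at most $C\eta^2$ times a polynomial in those weights. The terms with equal centers therefore contribute $O(\eta/m)$, and the error in (7) contributes $O(\eta^2)$. In particular, $\mathbb E\zeta_1\tilde\zeta_1=o(\eta)$ for different levels.

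For equal levels, take $X_1=x$ and distinct centers $X_2=x-hu$ and $X_3=x-hv$. These three observations contribute $O(1/m)=o(\eta)$ to $T_{21}$ and $\tilde T_{31}$. The others contribute sums of i.i.d. centered terms. By (6) and Lyapunov's theorem, conditionally,

$$\eta^{-1}(T_{21},\tilde T_{31})\Rightarrow(Z,\tilde Z)=\vartheta(G,\tilde G)+(1-\vartheta)\big(b_u(x),\tilde b_v(x)\big).$$

Here $(G,\tilde G)$ is centered Gaussian with covariance matrix

$$\frac{\tau(1-\tau)}{f(x)\kappa(x)^2}\begin{pmatrix}\mathbb E\xi^2\,\|z_u\|^2&\mathbb E\xi\tilde\xi\,\langle z_u,\tilde z_v\rangle\\ \mathbb E\xi\tilde\xi\,\langle z_u,\tilde z_v\rangle&\mathbb E\tilde\xi^2\,\|\tilde z_v\|^2\end{pmatrix}.$$

The second-moment bound gives uniform integrability and permits dominated convergence over the conditioning variables. We have $A_{21}\to W(x)a(u)/g(x)$, $\mathbb E\chi_1^\pm=1$, and

$$t_+\wedge\tilde t_++t_-\wedge\tilde t_-=\tfrac12\big(|t|+|\tilde t|-|t-\tilde t|\big).$$

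The first two terms on the right integrate to zero because $\int a=\int\tilde a=0$. Hence

$$\eta^{-1}\mathbb E\zeta_1\tilde\zeta_1\to-\frac{\mathbb E\xi\tilde\xi}2\int\frac{W^2f}{\kappa}\iint a(u)\tilde a(v)\,\mathbb E|Z-\tilde Z|\,du\,dv\,dx.\tag{12}$$

Given $\mathcal F$, the $\zeta_i$ are independent and centered. So the left side of (12) is $\mathrm{Cov}(\mathcal K,\tilde{\mathcal K})/\bar\sigma_n^2$, and $\mathcal K$ is uncorrelated with the $\mathcal F$-measurable linear terms.

The right side of (12) is Lipschitz in $\vartheta$. Replace $\vartheta$ by $m^{-1/2}/\eta$, multiply by $n\bar\sigma_n^2=\eta/h^2$, and sum over the kernels. Since $mh^4\sim\ell_n$, this gives (c) along the subsequence, and hence along the whole sequence.

It also shows that $H^\xi=O_{L^2}(\bar\sigma_n)$. Therefore

$$(\bar\xi-1)(\hat\beta^\xi/\bar\xi-\beta)=O_p\big(n^{-1/2}\{\bar\sigma_n+h+h^{-1}\sqrt{\eta/m}\}\big)=o_p(\bar\sigma_n),$$

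which gives the last claim in (a).

*Step 4 [Normality].* The conditional covariance of $\mathcal K/\bar\sigma_n$ and $\tilde{\mathcal K}/\bar\sigma_n$ given $\mathcal F$ is

$$n^{-1}\sum_i\eta^{-1}\mathbb E[\zeta_i\tilde\zeta_i|\mathcal F].$$

Its summands are local in the sense of Lemma 2. They are $\prec1$ by (7) and $T_{ji}\prec\eta$. Its variance is thus $O(n^\varepsilon h^d)=o(1)$, and it converges in probability to the limit found in Step 3.

Each summand of $\mathcal K/\bar\sigma_n$ is bounded by the $\mathcal F$-measurable variable

$$2(n\eta)^{-1/2}\max_i\xi_im^{-1}\sum_{j\ne i}\xi_j|A_{ji}|\prec n^{-1/4}.$$

By the Lindeberg theorem, the conditional characteristic function of the vector of all $\mathcal K/\bar\sigma_n$ converges in probability to that of a fixed Gaussian law. The linear terms are $\mathcal F$-measurable and satisfy the ordinary central limit theorem, and $(n\bar\sigma_n^2)^{-1}\to1-\vartheta$. The joint characteristic function therefore converges to the product of the two limits. This proves (b). ∎

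**Proof of Lemma 5.** Since the fits leave one observation out,

$$\mathbb E\hat\beta^\xi=h^{-1}\int W(x)f(x)\,\mathbb E\,\mathrm{cl}(\iota'\hat\theta(x))\,dx,$$

where $\hat\theta(x)$ uses $N=n-1$ observations. All bounds below are uniform in $x\in\operatorname{supp}W$. Put $\delta=h^d$, so that $m=N\delta$.

Let $\Theta$ be a small fixed ball around $Q(x)\iota_0$. Let $G(\theta)$ be $\iota'\theta$ times a smooth radial cutoff that is supported inside $\Theta$ and equals one near its center. By Lemma 1, $\mathbb E\,\mathrm{cl}(\iota'\hat\theta)=\mathbb EG(\hat\theta)+O(n^{-\infty})$.

*Step 1 [Law of the score].* For $\theta\in\Theta$, one summand of $m\mathbb S(\theta)$ has characteristic function $1+\delta\Lambda(t,\theta)$, where

$$\Lambda(t,\theta)=\int_{(-1,1)^d}\mathbb E\big[Fe^{\mathrm i(\tau-1)\xi t'w(u)}+(1-F)e^{\mathrm i\tau\xi t'w(u)}-1\big]f(x+hu)\,du$$

and $F=F_Y(r(u)'\theta|x+hu)$. Call an observation *active* if $\xi_iK(u_i)>0$. This event has probability of exact order $\delta$. Let $\phi$ be the characteristic function of an active summand.

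We use Stein and Wainger (2001, Proposition 2.1). Let $P$ be a real polynomial of degree at most $k$, and let $|P|$ be the sum of the absolute values of its nonconstant coefficients. For a $C^1$ function $\upsilon$ on a fixed ball and a convex subset $E$ of that ball,

$$\Big|\int_Ee^{\mathrm iP}\upsilon\Big|\le C|P|^{-1/k}\|\upsilon\|_{C^1}.$$

By Assumption 2(ii), $t'w$ is a nonconstant polynomial for every $t\ne0$, so its nonconstant coefficients have norm at least $c|t|$. Active weights are at least one. Hence $|\phi(t)|\le C|t|^{-c}$. The inequality $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$ then gives $\sup_{|t|\ge t_0}|\phi(t)|\le1-c(t_0)$ for every $t_0>0$.

Choose $k_0$ so that $|\phi|^{k_0}$ is integrable. Let $\mathsf S(\theta)$ be a sum of $N-q$ score summands. It has fewer than $k_0$ active terms with probability $O(e^{-cm})$. Given any larger number, it has a density and Fourier inversion applies.

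Let $\chi(t)$ be a smooth radial cutoff with small support that equals one near zero. Averaging over the binomial number of active terms shows that the frequencies removed by $\chi$ contribute $O(e^{-cm})$ to the density. For every bounded Borel set $E$, therefore,

$$\mathbb P(-\mathsf S(\theta)\in E)=\frac1{(2\pi)^q}\int\chi(t)(1+\delta\Lambda)^{N-q}\int_Ee^{\mathrm it'y}dy\,dt+O\big((1+\operatorname{vol}E)e^{-cm}\big).\tag{13}$$

*Step 2 [Exact density].* For a set $\mathcal I$ of $q$ active observations, let $\theta_{\mathcal I}$ be the coefficient vector that interpolates them. Almost surely it is unique and interpolates no other active observation. Let

$$E_{\mathcal I}=\Big\{\sum_{i\in\mathcal I}v_i\xi_iw(u_i):\ \tau-1<v_i<\tau\Big\},$$

and let $\mathsf S$ be the score sum over the remaining observations. By the subgradient condition, $\theta_{\mathcal I}$ is a minimizer if and only if $-\mathsf S(\theta_{\mathcal I})$ lies in the closure of $E_{\mathcal I}$. It is the unique minimizer if that point lies in $E_{\mathcal I}$ (Koenker and Bassett, 1978).

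By Lemma 1, all minimizers lie in $\Theta$ except with probability $O(n^{-\infty})$. An extreme point of the set of minimizers is then some $\theta_{\mathcal I}\in\Theta$. By (13), the boundary case occurs for some such $\mathcal I$ with probability $O(n^qe^{-cm})$. At most one $\mathcal I$ satisfies the interior condition. Hence

$$\mathbb EG(\hat\theta)=\sum_{\mathcal I}\mathbb E\big[G(\theta_{\mathcal I})\mathbf 1\{\mathcal I\text{ active},\,-\mathsf S(\theta_{\mathcal I})\in E_{\mathcal I}\}\big]+O(n^{-\infty}).$$

Let $\mathsf X$ have rows $r(u_i)'$, $i\in\mathcal I$. Changing variables from the $q$ responses to $\theta$ has Jacobian $|\det\mathsf X|$. Parametrizing $E_{\mathcal I}$ by $v$ has Jacobian $|\det\mathsf X|\prod\xi_iK(u_i)$. By (13), up to $O(n^{-\infty})$,

$$\mathbb EG(\hat\theta)=\binom Nq\frac{\delta^q}{(2\pi)^q}\iint G(\theta)\chi(t)(1+\delta\Lambda)^{N-q}\mathcal A(t,\theta)\,dt\,d\theta,\tag{14}$$

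where, with $f_{XY}$ the joint density,

$$\mathcal A(t,\theta)=\int(\det\mathsf X)^2\prod_{i=1}^q\Big\{K(u_i)f_{XY}\big(x+hu_i,r(u_i)'\theta\big)\,\mathbb E\Big[\xi\int_{\tau-1}^\tau e^{\mathrm iv\xi t'w(u_i)}dv\Big]du_i\Big\}.$$

The integral form of the Cauchy–Binet formula gives $\mathcal A(0,\theta)=q!\det\nabla\mu(\theta)$.

*Step 3 [Smoothness in $1/m$].* Treat $h$, $\delta$, and $\epsilon=1/m$ as separate parameters. The function $\delta^{-1}\log(1+\delta\Lambda)$ is smooth, including at $\delta=0$. It can be written as $-\mathrm it'\mu(\theta)+t'\Xi t$ for a smooth matrix function $\Xi$. At $t=0$ and $\delta=0$,

$$\Xi=-\tfrac12\mathbb E[\xi^2]\int ww'\{F(1-\tau)^2+(1-F)\tau^2\}f(x+hu)\,du.\tag{15}$$

So $\operatorname{Re}\Xi\le-cI_q$ on the support of $\chi$, for small $\delta$.

The Jacobian of $\mu$ is positive definite on $\Theta$, so $y=\mu(\theta)$ is a smooth change of variables. Define the smooth, compactly supported function

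$$\Psi(t,y)=\frac{G(\theta)\chi(t)\mathcal A(t,\theta)}{q!\det\nabla\mu(\theta)\,(1+\delta\Lambda)^q},\qquad\theta=\mu^{-1}(y).$$

With $t=\epsilon s$, the right side of (14) becomes $\prod_{k<q}(1-k\delta\epsilon)$ times

$$\mathcal J=\frac1{(2\pi)^q}\int\!\left[\int e^{-\mathrm is'y}\,\Psi(\epsilon s,y)\exp\{\epsilon s'\Xi(\epsilon s,y)s\}\,dy\right]ds.$$

Consider the factor multiplying $e^{-\mathrm is'y}$. On its support, $\epsilon|s|$ is bounded. Derivatives of the exponent in $(y,h,\delta)$ alone are $O(\epsilon|s|^2)$, and all their powers are absorbed by $e^{-c\epsilon|s|^2}$. A derivative of the exponent that includes $j\ge1$ differentiations in $\epsilon$ is $O((1+|s|)^{j+1})$.

Every derivative of the factor with $k$ differentiations in $\epsilon$ is therefore $O((1+|s|)^{2k})$, whatever its order in the other variables. Repeated integration by parts in $y$ shows that the inner integral and all its parameter derivatives decay faster than any power of $|s|$, uniformly in $\epsilon\in[0,1]$. Thus $\mathcal J$ is $C^\infty$ in $(h,\delta,\epsilon)$.

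*Step 4 [Coefficients].* At $\epsilon=0$, Fourier inversion gives $\mathcal J=\Psi(0,0)=\iota'\theta_{x,h}$. At $\epsilon=\delta=0$,

$$\partial_\epsilon\mathcal J=\frac1{(2\pi)^q}\iint e^{-\mathrm is'y}\{s'\nabla_t\Psi(0,y)+\Psi(0,y)\,s'\Xi(0,y)s\}\,dy\,ds.$$

Here $\Psi(0,y)=G(\mu^{-1}(y))$ does not involve the weights. By the formula for $\mathcal A$ and by (15), both $\nabla_t\Psi(0,y)$ and $\Xi(0,y)$ equal $\mathbb E[\xi^2]$ times functions that do not involve them.

At $h=0$, the substitution $(t,\theta)\mapsto(\Pi t,\Pi\theta)$ preserves $\Lambda$, $\mathcal A$, and $\chi$, and reverses the sign of $G$. So $\mathcal J=0$ there, and $\mathcal J/h$ is smooth. The function

$$\mathcal B^\xi(h,\delta,\epsilon)=\prod_{k<q}(1-k\delta\epsilon)\int W(x)f(x)\,\frac{\mathcal J}{h}\,dx$$

has all the stated properties. ∎
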